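# The Limits of Stokes Flows in Topology Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which velocity fields can be approximated by Stokes flows when solid material is placed freely in a bounded Lipschitz domain of $\mathbb R^2$ or $\mathbb R^3$ and no bound is imposed on the dissipated power. The boundary velocity is fixed. We assume that it is the trace of a smooth solenoidal field and is not everywhere tangential. We show that the $L^2$-closure of the set of flows consists of *all* solenoidal fields that have the prescribed normal trace and respect the bound on the fluid volume. The momentum equation therefore has no influence on the optimal value of any objective functional that depends $L^2$-continuously on the velocity.

In three dimensions the same holds in $L^p$, $2\le p<6$, and also for stationary Navier–Stokes flows of any viscosity. In the plane the exponent $2$ is sharp. An $L^p$-bound with $p>2$ controls the velocity gradient inside every eddy, uniformly over all designs, and the flows form a nowhere dense set.

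**Key Words.** Topology optimization, Stokes flow, Flow tracking, Relaxation.

**AMS Classification.** 49J20, 49J45, 76D07, 76D55.

## 1. Introduction

Topology optimization of Stokes flows, introduced by Borrvall and Petersson [BP], behaves very well when the objective is the potential power. Evgrafov [Ev] showed that pure solid–fluid ("black–white") optimal designs exist without any regularization. Local minimizers of the associated free boundary problem are now known to be Lipschitz continuous [DHN].

Other objectives behave differently. Section 7 of [Ev] exhibits a flow tracking problem without solutions and asks which objectives lead to well-posed problems. Penalizing the perimeter restores existence [GH], but changes the problem. To understand the original problem one has to know which velocity fields are limits of flows.

For the scalar Dirichlet problem the limit states remain strongly constrained: for a non-negative load they are the non-negative subsolutions [BD], [CD]. For Stokes flows, homogenization leads to Brinkman's law in many regimes with bounded power [Al], [GiH]. A tracking functional, however, does not bound the power. The closest results that we know for unbounded contrast concern conduction. They describe the closure of the set of diffusion energies [CS] and the electric or current fields that an isotropic conductor can realize exactly [BMT], [BM].

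The natural obstacle is recirculation. A design is passive and can only resist the flow, so it is unclear how it could drive an eddy of arbitrary shape and strength. Under assumption (G) below on the boundary velocity, we prove the following.

- In dimensions two and three, every solenoidal $L^2$-field with the correct normal trace and an admissible volume of support is a strong $L^2$-limit of Stokes flows of black–white designs (Theorem 5.1). This identifies the relaxation of every problem whose objective is an $L^2$-continuous function of the velocity (Corollary 5.2).
- In dimension three this extends to $L^p$, $2\le p<6$, and to the stationary Navier–Stokes equations.
- In dimension two it fails in $L^p$ for every $p>2$ (Corollary 6.2).

The mechanisms in the two dimensions are different. In space, a small random perturbation connects almost all streamlines to the boundary, in the spirit of Oxtoby and Ulam [OU], and thin walls then guide the fluid along them. In the plane an eddy cannot be opened in this way. We instead lead a thin pipe from the boundary through the domain and fit it with a cascade of viscous jet pumps. Their throats must shrink geometrically towards the intake. The kinetic energy of the cascade can be made small, whereas its $L^p$-norms for $p>2$ cannot in general be kept bounded.

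Section 2 fixes the notation and reduces the question to porous designs. Sections 3 and 4 contain the constructions in space and in the plane. Section 5 gives the closure theorem and its consequences for optimization, and Section 6 proves the planar rigidity estimate. Open questions are collected in Section 7.

## 2. Prerequisites

### 2.1. *Notation*

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain with boundary $\Gamma$ and outward normal $n$, and let $f\in L^2(\Omega)$. Denote by $\mathcal D$ the set of fields that are smooth and solenoidal in a neighbourhood of $\overline\Omega$ and equal to the boundary velocity $g$ on $\Gamma$. We assume that

$$\mathcal D\ne\emptyset\qquad\text{and}\qquad g\cdot n\not\equiv0. \tag{G}$$

Let $\mathcal U_{\rm div}$ and $\mathcal V$ be the sets of solenoidal $H^1$-fields with trace $g$ and $0$, respectively. For $2\le p<\infty$ and $0<\gamma\le1$ put

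$$\mathcal A_p=\Big\{u\in L^p(\Omega)\ \Big|\ \int_\Omega u\cdot\nabla\varphi=\int_\Gamma\varphi\,g\cdot n\quad\forall\varphi\in C^\infty(\mathbb R^d)\Big\},$$

$$\mathcal A_p^\gamma=\{u\in\mathcal A_p\mid |\{u\neq0\}|\le\gamma|\Omega|\}.$$

Smooth compactly supported solenoidal fields are dense among the solenoidal $L^p$-fields with zero normal trace [Ga, Section III.2]. Hence $\mathcal D$ is dense in $\mathcal A_p$. We write $\|\cdot\|_p$ for the $L^p$-norm and, in the plane, $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$.

### 2.2. *Weak Formulation*

We divide the equations by the viscosity. A *design* is a measurable inverse permeability $\alpha\colon\Omega\to[0,+\infty]$ such that the form

$$a_\alpha(u,v)=\int_\Omega\nabla u:\nabla v+\int_\Omega\alpha\,u\cdot v$$

satisfies $a_\alpha(u,u)<\infty$ for some $u\in\mathcal U_{\rm div}$. A *flow* of the design is such a field $u$ for which

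$$a_\alpha(u,v)+\mathrm{Re}\int_\Omega(u\cdot\nabla u)\cdot v=\int_\Omega f\cdot v\qquad\forall v\in\mathcal V\text{ with }a_\alpha(v,v)<\infty. \tag{1}$$

The case $\mathrm{Re}=0$ is that of Stokes flow, and $\mathrm{Re}>0$ that of Navier–Stokes flow. The design is *black–white* if $\alpha=+\infty$ on a set $K$, the solid, and $\alpha=0$ elsewhere.

Let $u_\alpha$ be the flow for $f=0$ and $\mathrm{Re}=0$, that is, the minimizer of $a_\alpha(u,u)$ over $\mathcal U_{\rm div}$. Put

$$\lambda(\alpha)=\inf\{a_\alpha(v,v)\mid v\in\mathcal V,\ \|v\|_2=1\}.$$

We call a field $u$ *attainable in $L^p$* if there are designs $\alpha_k$ with $u_{\alpha_k}\to u$ in $L^p$ and $\lambda(\alpha_k)\to\infty$. The attainable fields form a closed set.

### 2.3. *From Porous to Black–White Designs*

We use Allaire's homogenization theorem [Al] in the following form. Let $\alpha$ be a finite non-negative constant on each of finitely many disjoint closed cubes in $\Omega$, and zero elsewhere. Then there are black–white designs, whose solids are finite unions of disjoint balls in these cubes, and whose energies $\Gamma$-converge to $a_\alpha$ in the weak topology of $\mathcal V$. The balls form a periodic array of critical size in each cube. The correctors in [Al] are constructed cell by cell, so the size can be chosen separately in each cube.

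**Lemma 2.1.** *If $p<6$, the designs in the definition of attainability may be taken black–white, with solids that are finite unions of disjoint closed balls.*

*Proof.* We make three successive approximations: $\alpha$ by $\min(\alpha,k)$; a bounded $\alpha$ by step functions as above, boundedly and almost everywhere; and a step function by perforations.

Each time the energies $\Gamma$-converge in the weak $H^1$-topology, both on $\mathcal V$ and on $\mathcal U_{\rm div}$. The first time this follows from monotonicity, and the second time from the compact embedding into $L^2$. The third time it follows from the theorem quoted, since $\mathcal U_{\rm div}$ contains a field vanishing on the cubes.

Thus the minimizers converge weakly in $H^1$, hence strongly in $L^p$. By the same compactness, $\lambda$ is lower semicontinuous along each approximation. □

## 3. Attainable Fields in Three Dimensions

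In this section $d=3$ and $2\le p<6$. For $u\in\mathcal D$ let $T(u)$ be the open set of points of $\Omega$ whose forward orbit leaves $\overline\Omega$.

Near a point where $u\ne0$ there are volume-preserving *flow box* coordinates $(H_1,H_2,s)$ in which $u=\partial_s$. In particular, $u=\nabla H_1\times\nabla H_2$ there.

The first lemma says that a design can enforce $u$ on $T(u)$.

**Lemma 3.1.** *For $u\in\mathcal D$ there are designs $\alpha_k$ with $\lambda(\alpha_k)\to\infty$ and*

$$\limsup_{k\to\infty}\|u_{\alpha_k}-u\|_p\le2\|u\|_{L^p(\Omega\setminus T(u))}.$$

*Proof.* Cover almost all of $\Omega\cap\{u\ne0\}$ by disjoint balls $O_i\Subset\Omega$, each compactly contained in a flow box.

Given $k$, choose for $i\le k$ a cut-off function $\zeta\in C_c^\infty(O_i)$ equal to $1$ on the concentric ball $(1-1/k)O_i$. Let $b$ be smooth and $1$-periodic, with $|b'|\le1$ and $b'=1$ on a periodic neighbourhood $I$ of $\mathbb Z$. In these $k$ balls replace $H_j$ by $H_j-\epsilon\zeta\,b(H_j/\epsilon)$, $j=1,2$, in the formula for $u$. This gives a field $\tilde u_k\in\mathcal U_{\rm div}$ vanishing on the walls

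$$K_k=\bigcup_{i\le k}\{x\in(1-1/k)O_i\mid H_1/\epsilon\in I\text{ or }H_2/\epsilon\in I\}.$$

Taking the support of $b'$ thin, and then $\epsilon<1/k$ small, we achieve $\|\tilde u_k-u\|_p<1/k$.

Choose $\eta_k\to0$ with $\eta_k\|\nabla\tilde u_k\|_2^2\to0$. Let $u_k$ minimize

$$\eta_k\|\nabla v\|_2^2+\eta_k^{1/2}\|v\|_2^2+\|v\|_p^p$$

among the $v\in\mathcal U_{\rm div}$ that vanish on $K_k$. Comparison with $\tilde u_k$ gives $\limsup\|u_k\|_p\le\|u\|_p$. The Euler–Lagrange equation shows that $u_k=u_{\alpha_k}$, where $\alpha_k=+\infty$ on $K_k$ and

$$\alpha_k=\eta_k^{-1/2}+\tfrac p2\,\eta_k^{-1}|u_k|^{p-2}$$

elsewhere. In particular, $\lambda(\alpha_k)\to\infty$. Pass to a subsequence with a weak limit $\bar u\in\mathcal A_p$.

Let $c$ be a periodic Lipschitz function with $|c|\le1$ and $c'=1$ outside $I$. For $\varphi\in C_c^\infty(O_i)$ and large $k$,

$$0=\int u_k\cdot\nabla\big(\epsilon\varphi\,c(H_j/\epsilon)\big)=\int\varphi\,u_k\cdot\nabla H_j+O(\epsilon).$$

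Hence $\bar u$ is parallel to $u$ almost everywhere in $\{u\ne0\}$.

The field $u-\bar u$, extended by zero, is solenoidal in $\mathbb R^3$. Where $u\ne0$ it has the form $\vartheta u$, so $u\cdot\nabla\vartheta=0$. Since $\vartheta=0$ outside $\Omega$, we get $\bar u=u$ on $T(u)$. Clarkson's inequality and weak lower semicontinuity now yield

$$\limsup\Big\|\frac{u_k-u}2\Big\|_p^p\le\|u\|_p^p-\liminf\Big\|\frac{u_k+u}2\Big\|_p^p\le\|u\|_p^p-\|u\|^p_{L^p(T(u))}.\qquad\square$$

**Lemma 3.2.** *For $u\in\mathcal D$ and $\eta>0$ there is $u'\in\mathcal D$ with $\|u'-u\|_\infty<\eta$ and $|\Omega\setminus T(u')|<\eta$.*

*Proof.* *Step 1: preparation.* The set $T(u)$ is not empty. Otherwise the volume-preserving flow of $u$ would leave $\Omega$ invariant up to null sets, which forces $g\cdot n\equiv0$. A closed ball in $T(u)$ remains in this set under small smooth perturbations of $u$.

Add to $u$ a small compactly supported solenoidal field that is constant on a large compact subset of $\Omega$. By Sard's theorem we can arrange that $u$ has finitely many zeros in this subset. Removing small balls around them, we obtain a connected open set $G\Subset\Omega$ such that $G$ meets $T(u)$, $u\ne0$ on $\overline G$, and $|\Omega\setminus G|<\eta/4$.

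*Step 2: mixers.* Cover $\overline G$ by finitely many flow boxes in $\Omega$, and treat them one at a time. Cover the base of the current box by the interiors of small closed discs. Place each disc at its own level $s$, so that it misses the discs placed earlier. This is possible because an orbit segment meets the earlier discs in finitely many points.

Enlarge the discs slightly, and thicken them along the flow to disjoint cylinders of height $10\tau$ and total volume less than $\eta/4$. Cover each original disc by open discs of radius $r\ll\tau$ centred on a square lattice, in such a way that they fall into four families with disjoint closures. Give each family its own layer of height $2\tau$ in the cylinder.

We obtain finitely many disjoint flow boxes $D\times[0,2\tau]$, called *mixers*, where $D$ is a disc of radius $r$. Every point of $G$ is joined to the interior of a mixer by an orbit segment in $\Omega$.

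Choose disjoint discs $D_1,D_2,\dots$ covering almost all of $D$, such that a radius of $D$ is a diameter of $D_1$. Circles concentric with $D$ are said to be *of the first kind*. Circles in $D_j$ concentric with $D_j$ are *of the second kind*.

*Step 3: a random motion.* Consider a particle that follows $u$ until it leaves $\overline\Omega$. At each passage through a mixer it is rotated, first along its circle of the first kind and then along its circle of the second kind. All the angles are independent and uniformly distributed.

Let $h(x)$ be the probability that the particle started at $x$ never leaves $\overline\Omega$. Let $h_{\rm in}$ and $h_{\rm out}$ be the restrictions of $h$ to the entrance and exit discs of the mixers. Then

$$h_{\rm in}=E_1E_2h_{\rm out},$$

where the averages $E_1,E_2$ over the two kinds of circles are orthogonal projections in $L^2$.

Since $|\Omega|<\infty$, almost every orbit issuing from an exit disc either leaves $\overline\Omega$ or reaches an entrance disc. The corresponding transfer map is injective and preserves area. Therefore $\|h_{\rm out}\|_2\le\|h_{\rm in}\|_2$, and it follows that

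$$h_{\rm in}=h_{\rm out}=E_1h_{\rm out}=E_2h_{\rm out}.$$

A function invariant along both kinds of circles is constant on $D_1$, and hence on $D$. Extend $h$ by this constant into each mixer. Then $h$ is constant along almost every orbit of $u$. So it is locally constant in $G$ and vanishes on $T(u)$, up to null sets. Thus $h=0$ almost everywhere in $G$.

Start the particle at a uniformly distributed point of $G$ outside the mixers. Almost surely it never uses the same circle twice. Indeed, a circle of the first kind meets a circle of the second kind in at most two points, so the first rotation of a passage almost surely selects a new circle of the second kind. After the second rotation the position has a density, conditionally on the history up to the entrance. So the next circle of the first kind is almost surely new as well.

*Step 4: freezing the angles.* In every mixer, divide each of $D,D_1,\dots,D_k$ into $k$ concentric annuli of equal width. Assign to the annuli independent uniform angles in $[0,2\pi]$. Cut these angles off smoothly near the boundaries of the annuli, on a set whose area tends to zero as $k\to\infty$.

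Let $w_k$ be the field that performs the rotations of $D$ during $0<s<\tau$ and those of the $D_j$ during $\tau<s<2\tau$. In polar coordinates on the disc concerned, it is the rotation field multiplied by a function of the radius and a bump function of $s$. It is therefore smooth and solenoidal, and $|w_k|\le Cr/\tau$, which is as small as we please.

Reveal each angle when its annulus is first visited. The orbit of $u+w_k$ can then be coupled with the particle of Step 3 until the particle revisits an annulus, meets a cut-off zone, or enters some $D_j$ with $j>k$. On any bounded time interval the probability of these events tends to zero as $k\to\infty$.

Hence the expectation of $|\Omega\setminus T(u+w_k)|$ has upper limit at most $\eta/2$. A suitable realization of $u+w_k$ is the required field. □

The two lemmas and the density of $\mathcal D$ prove the following result.

**Theorem 3.3** (Attainability in Space). *If $d=3$, (G) holds and $2\le p<6$, then every field in $\mathcal A_p$ is attainable in $L^p$.*

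## 4. Attainable Fields in the Plane

In this section $d=2$, and we work with stream functions. A stream function is constant on each connected wall. The difference between two such constants is the flux between the walls.

### 4.1. *A Viscous Jet Pump*

Fix a small absolute constant $\beta>0$, specified in the proof of Lemma 4.2. A *nozzle* consists of three disjoint closed connected Lipschitz walls in $\mathbb R^2$: a lower wall $A$, an upper left wall $B$, and an upper right wall $C$. Outside some disc $\{|x|<L\}$, the fluid occupies the three wedges of half-angle $\beta$ with vertex $0$ and axes $-e_1$, $e_1$, $e_2$. The horizontal wedges carry the main stream, and the vertical one is a side tap.

Given a bounded friction coefficient $\mu\ge0$ supported in that disc, let $E(t_A,t_B,t_C)$ be the minimum of

$$\int|\nabla^2\Psi|^2+\mu|\nabla\Psi|^2 \tag{2}$$

over functions with the wall values $t_A,t_B,t_C$. Poincaré's inequality on circular arcs gives Hardy's inequality at infinity. Consequently, compactly supported functions are dense among the finite-energy functions with zero wall values.

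The next lemma provides one nozzle that draws fluid in through the tap and one that expels it.

**Lemma 4.1.** *There is $\kappa\in(0,1/100)$ with the following property. For each $\sigma=\pm1$ there are a nozzle and coefficients $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$, $0\le\theta\le1$, such that*

$$F_\sigma(\theta):=\tfrac12\,\partial_{t_C}E(0,1,1+\sigma\kappa)$$

*satisfies $F_\sigma(0)F_\sigma(1)<0$.*

*Proof.* We start from the classical flow between two hyperbolas, the planar counterpart of Sampson's flow (cf. [HB]). Write $x_1+ix_2=\sinh(\xi+i\eta)$ and let $H=\{|\eta|<\pi/3\}$. Put

$$\Psi_0=\tfrac12+c(\sin2\eta+\eta),$$

with $c>0$ chosen so that the boundary values are $0$ and $1$, and extend $\Psi_0$ by these values. Its gradient vanishes on $\partial H$, and $\Delta\Psi_0=-8c\operatorname{Im}\tanh(\xi+i\eta)$ in $H$. Thus $u_0=\nabla^\perp\Psi_0$ is a Stokes flow in $H$ with pressure

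$$P=8c\,\frac{e^{-2\xi}+\cos2\eta}{\cosh2\xi+\cos2\eta}.$$

The pressure tends to zero far downstream. On the upper boundary of $H$ it has the sign of $e^{-2\xi}-\frac12$. In particular, it is *lower than the outlet pressure* on part of the wall.

Choose a short arc $\Sigma$ of the upper boundary on which $\sigma P<0$. Open a vertical channel above $\Sigma$, and widen it to the vertical wedge far away. This splits the upper wall into $B$ and $C$. For the moment, use $m\int_\Sigma|\nabla\Psi|^2$ as the friction term, with $m$ large.

Minimize the energy with $t_A=0$, $t_B=1$ and $t_C=1+j$ free. For $v=\nabla^\perp(\Psi-\Psi_0)$, integration by parts in $H$ shows that the energy equals

$$\text{const}+2\int_\Sigma\tau\cdot v+m\int_\Sigma|v|^2+\int|\nabla v|^2,\qquad\tau=\partial_nu_0-Pn,$$

where $n$ points out of $H$. There is no contribution from infinity, because $v$ has zero flux upstream and $P\to0$ downstream.

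If $v_m$ is the minimizer, then $mv_m$ minimizes $\|v+\tau\|^2_{L^2(\Sigma)}+m^{-1}\|\nabla v\|_2^2$. The admissible traces are dense in $L^2(\Sigma)$, so $mv_m\to-\tau$ there. Since $\int_\Sigma v\cdot n=-j$ and $\tau\cdot n=-P$, the optimal flux $j_m$ satisfies

$$m\,j_m\to-\int_\Sigma P.$$

Hence $\sigma j_m$ is positive for large $m$ and tends to zero. For every sufficiently small $\kappa$ there are therefore $m_0,m_1$ with $\sigma j_{m_0}>\kappa>\sigma j_{m_1}$. The derivative $\partial_{t_C}E(0,1,1+\sigma\kappa)$ has the sign of $\sigma\kappa-j_m$, so its signs at $m_0$ and $m_1$ are opposite.

Finally, spread the friction over a thin neighbourhood of $\Sigma$, and narrow $H$ to the two horizontal wedges outside a large disc. The quadratic forms $E$ change arbitrarily little, by the compactness of the trace and the density of compactly supported variations. □

The next lemma is a decay estimate of Saint-Venant type (cf. [LS]). Below, $B_R$ is the disc of radius $R$ centred at $0$.

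**Lemma 4.2.** *Take one of these nozzles, $\theta\in[0,1]$ and $R\ge2L+2$. Let $\Psi^1$ and $X$ be functions on $B_R$ with wall values $(0,1,1+\sigma\kappa)$ and $(0,0,1)$, whose Hessians are bounded by $C_1(1+|x|)^{-2}$. Let $\Psi$ minimize (2) in $\Psi^1+H_0^2(B_R)$, subject to the wall values of $\Psi^1$. Then the energy of $\Psi$ is at most $C$, and*

$$\int_{B_R\setminus B_r}|\nabla^2\Psi|^2\le Cr^{-2}\quad(1\le r\le R),\qquad\int_{B_R}|\nabla\Psi|^2\le C\log R,$$

$$\int_{B_R}\nabla^2\Psi:\nabla^2X+\mu_\theta\nabla\Psi\cdot\nabla X=F_\sigma(\theta)+o(1)\quad(R\to\infty).$$

*For a given $C_1$, these statements are uniform in $\theta$, $\Psi^1$ and $X$.*

*Proof.* The energy bound follows by comparison with $\Psi^1$. Extend $\varphi=\Psi-\Psi^1$ by zero and put $e(r)=\int_{|x|>r}|\nabla^2\varphi|^2$. On the annulus $r<|x|<2r$, with $r\ge L$, Poincaré's inequality across the wedges gives

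$$r^{-2}\|\varphi\|_2+r^{-1}\|\nabla\varphi\|_2\le C_0\beta\|\nabla^2\varphi\|_2,$$

where $C_0$ is an absolute constant.

Test the equation for $\Psi$ with $\zeta\varphi$, where $\zeta=0$ in $B_r$ and $\zeta=1$ outside $B_{2r}$. If $\beta$ is small, Young's inequality yields

$$e(2r)\le\tfrac18e(r)+Cr^{-2}.$$

Iteration proves the decay estimate. Since $\nabla\Psi$ vanishes on the walls, every dyadic annulus then contributes at most $C$ to $\int|\nabla\Psi|^2$.

In the last assertion we may replace $X$ by a fixed function of the same kind. Indeed, the difference, cut off at radius $R$, is an admissible variation, and the cut-off costs $O(R^{-2})$. Any weak limit of the functions $\Psi$ as $R\to\infty$ has finite energy and is stationary under compactly supported variations. It is therefore the minimizer defining $E(0,1,1+\sigma\kappa)$, whose pairing with $X$ is $F_\sigma(\theta)$. Uniformity follows by compactness. □

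### 4.2. *The Cascade*

**Theorem 4.3** (Attainability in the Plane). *If $d=2$ and (G) holds, then every field in $\mathcal A_2$ is attainable in $L^2$.*

*Proof.* It suffices to treat $u^*=\nabla^\perp\psi^*\in\mathcal D$. The function $\psi^*$ may be multivalued. Its values are used only near a simple arc, where we fix a branch.

We choose successively a tolerance $\delta$, an arc $\mathcal C$, a small number $\epsilon$, and a width $\ell\to0$. Constants $c,C,M$ depend only on $\Omega$ and $u^*$. Constants $C_*$ may also depend on $\delta$, $\mathcal C$ and $\epsilon$. The symbol $o(1)$ refers to $\ell\to0$.

*Step 1: the pipe.* By (G), we can choose coordinates in which $\Omega=\{x_1>k(x_2)\}$ near $0\in\Gamma$, with $k$ Lipschitz, and in which $y\mapsto\psi^*(k(y),y)$ has a non-zero derivative at $0$. Changing the signs of $g$ and $u^*$ if necessary, we take this derivative to be positive.

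Let $\mathcal C\colon[0,S]\to\Omega\cup\{0\}$ be a smooth simple arc, parametrized by length, that starts at $0$ along the $x_1$-axis. If $\mathcal C$ is $r$-dense in $\Omega$, then functions vanishing on it satisfy $\|\varphi\|_{L^2(\Omega)}\le Cr\|\nabla\varphi\|_{L^2(\mathbb R^2)}$. Approximating $u^*$ in $L^2$ by fields in $C_c^\infty(\Omega)$, we can therefore choose $\mathcal C$ so that

$$\Big|\int_\Omega\nabla\psi^*\cdot\nabla\varphi\Big|\le\delta\|\nabla\varphi\|_{L^2(\mathbb R^2)}\quad\text{whenever }\varphi=0\text{ on }\mathcal C. \tag{3}$$

Let $x_\pm\in\Gamma$ be points within distance $C\ell$ of $0$ with $\psi^*(x_\pm)=\psi^*(0)\pm M\ell/2$, where $M$ is large. Put $s_0=C\ell$, with $C$ large. In tubular coordinates $(s,y)$ around $\mathcal C$, the two sides of the pipe are the solids

$$\{s_0\le s\le S,\ \ \ell/4\le\pm y\le\ell\}.$$

Prolong each side, at its beginning, by a vertical bar of width $\ell$ up to the height of $x_\pm$. Attach to the bar a narrow horizontal triangle with apex $x_\pm+h_0e_1$, contained in an interior cone of $\Omega$ at $x_\pm$. The tiny gap $h_0$ is chosen below. This intake will force a flux close to $M\ell$ into the pipe.

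*Step 2: placing the nozzles.* We want the flux in the pipe to be close to

$$q(s)=M\ell\,e^{(s-s_0)/\epsilon}.$$

We want the stream function on its two sides to be close to

$$m^\pm(s)=\psi^*(\mathcal C(s))-\psi^*(\mathcal C(s_0))+\psi^*(0)\pm q(s)/2.$$

Start with the wall values $t^\pm=m^\pm(s_0)=\psi^*(x_\pm)$. Visit the sites $s=s_0+4\ell,\ s_0+8\ell,\dots$ up to $S-2\ell$, attending alternately to the two sides.

If $|t^\pm-m^\pm(s)|\le\kappa q(s)$ on the side concerned, do nothing. Otherwise move $t^\pm$ towards $m^\pm(s)$ by the amount $\kappa(t^+-t^-)$, and insert a nozzle with its tap on that side. The wall $A$ of the nozzle is the opposite side of the pipe, $B$ is the old wall, and $C$ is a new wall. With the appropriate $\sigma$, and a reflection for the lower side, the three values are an affine image of $(0,1,1+\sigma\kappa)$.

For large $M$ and small $\ell$, the target $m^\pm$ moves by at most $\kappa q/4$ between two visits. By induction the error is at most $\kappa q$ after each visit and at most $\frac54\kappa q$ everywhere. In particular, $|t^+-t^--q|\le q/40$, and the error just after a nozzle is at most $\kappa q/2$.

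Let $s_1<\dots<s_N$ be the positions of the nozzles, and let $q_j=q(s_j)$. Since $|dm^\pm/ds|\le C$, the next nozzle on the same side comes at least $cq_j$ after $s_j$. So the intervals $[s_j,s_j+cq_j)$ overlap at most twice, and $q\le2q_j$ on them. Therefore

$$\sum_jq_j\le C(S+1),\qquad N-j+1\le C\int_{s_j}^\infty\frac{ds}{q(s)}=\frac{C\epsilon}{q_j}. \tag{4}$$

*Step 3: the design.* With a constant $b\ge2$ fixed in Step 6, define the throat sizes and the gap by

$$h_j^2=\ell^5q_j\,b^{\,j-N}\quad(1\le j\le N),\qquad h_0=h_1^2.$$

Then $h_j\le C_*\ell^3$ and $\log(1/h_0)\le C_*/\ell$.

In the disc $O_j$ of radius $\ell/2$ about $c_j=\mathcal C(s_j)$, replace the pipe by the $j$th nozzle, scaled by $h_j$ and aligned with $\mathcal C$. Continue the wedge of its tap through the side of the pipe. The resulting solid $K$ has the components $W_{-1},W_0$, which contain the intake, and $W_1,\dots,W_N$, where $W_j$ begins at the $j$th nozzle. Let $t_j$ be the value assigned to $W_j$ in Step 2.

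Put $\Omega'=\Omega\setminus\bigcup O_j$ and $\Lambda=\ell^{-3/2}$. For $\theta\in[0,1]^N$ define

- $\alpha=+\infty$ on $K$;
- $\alpha=\Lambda$ on $\Omega'\setminus K$;
- $\alpha=h_j^{-2}\mu_{\theta_j}$, in the scaled coordinates of the nozzle, on $O_j\setminus K$.

The solid fills a fixed fraction of each $O_j$, and $\Lambda\ell^2\to0$. Poincaré's inequality in these discs therefore gives

$$\lambda(\alpha)\ge\Lambda. \tag{5}$$

We write $a(\psi,\varphi)=a_\alpha(\nabla^\perp\psi,\nabla^\perp\varphi)$, with the associated norm $\|\cdot\|_a$. The admissible variations form the space

$$\mathcal X=\{\varphi\in H^2_{\rm loc}(\mathbb R^2)\mid\nabla\varphi=0\text{ on }K\text{ and outside }\Omega,\ \varphi(0)=0\}.$$

Let $\mathcal X_0$ be the subspace of functions that vanish on $K$.

*Step 4: a comparison flow.* Define the local length scale

$$\varrho(x)=\min\big\{\ell,\ \min_j(h_j+|x-c_j|),\ h_0+|x-x_\pm|\big\}.$$

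A point $x\in W_j$ has distance at least $c\varrho(x)$ from the other walls and from $\Gamma$. Hence there are cut-off functions $\chi_j\in C_c^\infty(\Omega)$, with disjoint supports within distance $\ell$ of $W_j$, such that $\chi_j=1$ on $W_j$ and $|\nabla^i\chi_j|\le C\varrho^{-i}$ for $i=1,2$. Together with $\mathcal X_0$ they span $\mathcal X$. Put

$$\psi^1=\psi^*+\sum_j\chi_j\,(t_j-\psi^*).$$

This function equals $t_j$ on $W_j$ and differs from $\psi^*$ on a set of area at most $C_*\ell$. In $O_j$ we have $|\nabla^2\psi^1|\le Cq_j\varrho^{-2}$. In $\Omega'$ we have $|\nabla\psi^1|\le C_*$ and $|\nabla^2\psi^1|\le C_*/\varrho$. Near the two apexes these bounds use the fact that the intake values are $\psi^*(x_\pm)$.

Define $\tilde\psi$ by replacing $\psi^1$, in each $O_j$, with the energy minimizer that has the same boundary and wall values. Lemma 4.2 applies with $R=\ell/(2h_j)$. Together with (4) it gives

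$$\|\nabla(\tilde\psi-\psi^*)\|_2^2\le C\sum_jq_j^2\Big(N-j+\log\frac1\ell\Big)+o(1)\le C\epsilon(S+1)+o(1). \tag{6}$$

This is where the exponential growth of $q$ is needed. Denoting by $\frac12O_j$ the concentric disc of half the radius, we also obtain

$$\int_{\Omega\setminus\bigcup\frac12O_j}|\nabla^2\tilde\psi|^2\le C_*\Big(\frac1\ell+N+\log\frac1{h_0}\Big)\le\frac{C_*}\ell=o(\Lambda). \tag{7}$$

*Step 5: the flow with prescribed wall values.* Let $\psi=\tilde\psi+\varphi$ minimize the energy in $\psi^1+\mathcal X_0$. Then $\|\varphi\|_a^2=-a(\tilde\psi,\varphi)$.

Let $\zeta$ be a cut-off function supported in $\bigcup O_j$ and equal to $1$ on $\bigcup\frac12O_j$. By the definition of $\tilde\psi$, we have $a(\tilde\psi,\zeta\varphi)=0$. Poincaré's inequality gives $\|\nabla^2((1-\zeta)\varphi)\|_2\le C\|\nabla^2\varphi\|_2$. By (7), the viscous part of $a(\tilde\psi,(1-\zeta)\varphi)$ is thus $o(\sqrt\Lambda)\|\varphi\|_a$. Its friction part is

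$$\Lambda\int_{\Omega'}\nabla\psi^1\cdot\nabla\varphi=\Lambda\int_\Omega\nabla\psi^*\cdot\nabla\varphi+o(\Lambda)\|\nabla\varphi\|_2.$$

The solid fills a fixed fraction of each disc of radius $2\ell$ centred on the axis of the pipe. Hence a weak $H^1$-limit of functions in $\mathcal X_0$, as $\ell\to0$, has zero trace on $\mathcal C$. By compactness, (3) holds on $\mathcal X_0$ with $\delta+o(1)$ in place of $\delta$. Using (5), we conclude that

$$\|\varphi\|_a\le(\delta+o(1))\sqrt\Lambda, \tag{8}$$

uniformly in $\theta$.

*Step 6: tuning the nozzles.* A design cannot prescribe its wall values. We must choose $\theta$ so that the reactions

$$\Pi_j(\theta)=a(\psi,\chi_j)$$

vanish for $1\le j\le N$. They depend continuously on $\theta$.

By Lemma 4.2, the contribution of $O_j$ to $a(\tilde\psi,\chi_j)$ is

$$(t_B-t_A)\,h_j^{-2}\big(F_\sigma(\theta_j)+o(1)\big),\qquad|t_B-t_A|\ge q_j/2.$$

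The discs $O_i$ with $i<j$ do not meet the support of $\chi_j$. Those with $i>j$ contribute at most

$$C\sum_{i>j}q_ih_i^{-2}\le\frac C{b-1}\,q_jh_j^{-2},$$

where $C$ does not depend on $b$. Finally, $\|\chi_j\|_a\le C/h_j$. By (7) and (8), the contributions of $\Omega'$ and of $\varphi$ are therefore at most $C_*\sqrt\Lambda/h_j=o(q_jh_j^{-2})$.

Fix $b$ large. For small $\ell$, the first term determines the sign of $\Pi_j$ on the faces $\theta_j=0$ and $\theta_j=1$ of the cube $[0,1]^N$. By Lemma 4.1 these signs are opposite. The Poincaré–Miranda theorem [Mi] gives a $\theta$ with $\Pi_1=\dots=\Pi_N=0$. We fix this design.

*Step 7: releasing the intake.* Write $u_\alpha=\nabla^\perp(\psi+\varphi')$ with $\varphi'\in\mathcal X$, and let $\tau_i$ be the value of $\varphi'$ on $W_i$. Only two reactions remain, so

$$\|\varphi'\|_a^2=-a(\psi,\varphi')=-\tau_{-1}\Pi_{-1}-\tau_0\Pi_0.$$

The function $\varphi'$ vanishes on a fixed fraction of the disc of radius $2h_0$ about $x_\pm$, namely on its part outside $\Omega$. This disc contains the corresponding apex. The scaled embedding of $H^2$ into $L^\infty$ gives $|\tau_i|\le Ch_0\|\varphi'\|_a$ for $i=-1,0$.

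For these two indices, the discs $O_j$ contribute at most $Ch_1^{-2}=C/h_0$ to $|\Pi_i|$. The friction in $\Omega'$ contributes at most $C_*\Lambda\ell^{-1/2}$. By (7) and (8), the viscous term in $\Omega'$ contributes at most $C(\delta+o(1))\sqrt\Lambda/h_0$. Hence

$$\|\varphi'\|_a\le C(\delta+o(1))\sqrt\Lambda.$$

Combining this with (5), (6) and (8), we arrive at

$$\limsup_{\ell\to0}\|u_\alpha-u^*\|_2\le C\delta+C\sqrt{\epsilon(S+1)}.$$

We take $\delta$ small and then $\epsilon$ small. Since $\lambda(\alpha)\ge\Lambda\to\infty$, the field $u^*$ is attainable. □

## 5. The Closure of the Set of Black–White Flows

We now restore the body force, the convective term and the volume constraint.

The following operation removes the flow from a cube. Let $Q\Subset\Omega$ be a cube, let $0<\vartheta<1$, and let $u\in L^p$ be solenoidal. Then there is a solenoidal field $w$, compactly supported in $Q$, such that

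$$w=u\ \text{ on the concentric cube }\vartheta Q,\qquad\|w\|_p\le C_\vartheta\|u\|_{L^p(Q)}. \tag{9}$$

To obtain $w$, cut off a stream function or a $W^{1,p}$ vector potential of $u$ in $Q$ (see [CM]). By scaling, $C_\vartheta$ does not depend on $Q$.

**Theorem 5.1** (Closure of the Set of Flows). *Assume (G), and let $f\in L^2(\Omega)$ and $0<\gamma\le1$. Let $p=2$ if $d=2$, and $2\le p<6$ if $d=3$. Then the closure in $L^p$ of the set of Stokes flows of black–white designs with $|\Omega\setminus K|\le\gamma|\Omega|$ is $\mathcal A_p^\gamma$. Solids that are finite unions of disjoint closed balls and cubes suffice.*

*If $d=3$, the same holds for every fixed $\mathrm{Re}>0$. The approximating designs can then be chosen so that (1) is solvable and every choice of solutions converges to the given field.*

*Proof.* All these flows belong to $\mathcal A_p^\gamma$, which is closed by Fatou's lemma. We prove the converse.

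First let $\gamma=1$. It suffices to approximate $u^*\in\mathcal D$, and for $d=3$ we may assume $p\ge4$. Theorems 3.3 and 4.3 and Lemma 2.1 give designs $\alpha$, consisting of balls, with $u_\alpha\to u^*$ in $L^p$ and $\lambda=\lambda(\alpha)\to\infty$.

Let $u$ solve (1), and test with $w=u-u_\alpha$. We obtain

$$\|\nabla w\|_2^2=\int_\Omega f\cdot w+\mathrm{Re}\int_\Omega(u\cdot\nabla w)\cdot u_\alpha.$$

If $\mathrm{Re}=0$, this gives $\|\nabla w\|_2\le\lambda^{-1/2}\|f\|_2\to0$.

If $d=3$ and $\mathrm{Re}>0$, interpolation gives $\|w\|_4\le C\lambda^{-1/8}\|\nabla w\|_2$, and so

$$\|\nabla w\|_2\le\lambda^{-1/2}\|f\|_2+\mathrm{Re}\,\|u_\alpha\|_4^2+C\,\mathrm{Re}\,\lambda^{-1/8}\|u_\alpha\|_4\|\nabla w\|_2.$$

For large $\lambda$ the last term is absorbed. Thus $w$ is bounded in $H^1$ and tends to zero in $L^2$, hence in $L^p$. The same a priori bound holds for all smaller values of $\mathrm{Re}$, and the Leray–Schauder theorem gives the existence of a solution.

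Now let $\gamma<1$, $u\in\mathcal A_p^\gamma$ and $Z=\{u=0\}$. By (G), $u\not\equiv0$. Choose a small cube $Q_0$ about a density point of $\Omega\setminus Z$, so that $|\frac12Q_0|>|Z\cap Q_0|$, and subtract from $u$ the field (9) with $\vartheta=\frac12$.

Next fix $\vartheta$ close to $1$. Approximate $Z\setminus Q_0$ in measure by finitely many disjoint closed cubes $Q_i\subset\Omega\setminus\overline{Q_0}$, and subtract the fields (9) in these cubes too. The total change of $u$ is arbitrarily small in $L^p$. The new field vanishes on a finite union $K_0$ of disjoint closed cubes with

$$|K_0|\ge|Z|\ge(1-\gamma)|\Omega|.$$

The domain $\Omega\setminus K_0$, with zero velocity on $\partial K_0$, again satisfies (G). It remains to apply the case $\gamma=1$ in this domain. □

We return to the bilevel problem of [Ev, Section 7].

**Corollary 5.2** (Relaxation). *Under the assumptions of Theorem 5.1, let $\mathcal F\colon L^p(\Omega)\to\mathbb R$ be continuous. The infimum of $\mathcal F$ over the flows of admissible black–white designs equals $\inf_{\mathcal A_p^\gamma}\mathcal F$.*

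*In particular, for $\gamma=1$ the optimal value of the tracking problem $\min\|u-u_{\rm target}\|_2$ is $\operatorname{dist}(u_{\rm target},\mathcal A_2)$. It is attained if and only if the orthogonal projection of $u_{\rm target}$ onto $\mathcal A_2$ is itself such a flow. For a residual set of targets in $L^2$ there is no optimal design.*

*Proof.* Only the last assertion requires a comment. Flows belong to $H^1$. For each $k$, the targets whose projection has $H^1$-norm at most $k$ form a closed set with empty interior. □

Thus the optimal value depends neither on the viscosity, nor on the body force, nor on the tangential part of $g$.

## 6. Rigidity of Planar Eddies

Let $d=2$, and let $u=\nabla^\perp\psi$ in a simply connected open set $\omega\subset\Omega$, with $\psi$ continuous. An *eddy* of $u$ is a component $E\Subset\omega$ of a set $\{\psi>t\}$ or $\{\psi<t\}$. The following estimate does not require (G).

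**Theorem 6.1** (Universal Bound in Eddies). *Let $p>2$ and $m>\max\{1,2/(p-2)\}$. For every design, every $\mathrm{Re}\ge0$, every solution $u$ of (1), and every eddy $E$ of $u$ at the level $t$,*

$$\big\|\,|\psi-t|^m\,\nabla u\big\|_{L^2(E)}\le C\|u\|_p^m\big(\|u\|_p+\|f\|_2\big),$$

*where $C$ depends only on $\Omega$, $p$ and $m$.*

*Proof.* Let $\zeta=|\psi-t|$ in $E$ and $\zeta=0$ elsewhere. Then $|\nabla\zeta|\le|u|$ and $u\cdot\nabla\zeta=0$, and Morrey's inequality gives $\|\zeta\|_\infty\le C\|u\|_p$.

The field $v=\zeta^{2m}u$ belongs to $\mathcal V$ and is admissible in (1). For this test field the friction term is non-negative, and the convective term is a multiple of $\int v\cdot\nabla|u|^2=0$. With $Y=\|\nabla(\zeta^mu)\|_2$ we obtain

$$Y^2=\int\nabla u:\nabla v+\int|\nabla\zeta^m|^2|u|^2\le C\|f\|_2\|u\|_p^m\,Y+m^2\int\zeta^{2m-2}|u|^4.$$

We have $2+2/m<p$, and in the plane $H_0^1$ embeds into every $L^r$ with $r<\infty$. Hölder's inequality therefore gives

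$$\int\zeta^{2m-2}|u|^4=\int|\zeta^mu|^{2-2/m}|u|^{2+2/m}\le C\,Y^{2-2/m}\|u\|_p^{2+2/m}.$$

It follows that $Y\le C\|u\|_p^m(\|u\|_p+\|f\|_2)$. The last display also bounds the remaining term in $\zeta^m\nabla u=\nabla(\zeta^mu)-u\otimes\nabla\zeta^m$. □

**Corollary 6.2.** *Let $d=2$ and $2<p<\infty$. Every weak $L^p$-limit of flows with a fixed $f$ belongs to $H^1_{\rm loc}$ in each of its eddies. Under (G), the flows of admissible black–white designs are nowhere dense in $\mathcal A_p^\gamma$.*

*Proof.* Let $u_k\rightharpoonup u$ in $L^p$. Suitably normalized, the stream functions $\psi_k$ converge to $\psi$ locally uniformly in $\omega$. Let $x$ lie in an eddy $E$ of $u$, say a component of $\{\psi>t\}$, and choose $t<t'<\psi(x)$.

For large $k$, the component of $\{\psi_k>t'\}$ containing $x$ lies in $E$, and $\psi_k-t'$ is bounded below by a positive constant on a fixed neighbourhood of $x$. Theorem 6.1 bounds $\nabla u_k$ in $L^2$ on this neighbourhood. This proves the first assertion.

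Given $u\in\mathcal A_p^\gamma$, use (9) to make it vanish on a small square about a density point $x$ of $\{u\ne0\}$. As in the proof of Theorem 5.1, this strictly decreases the measure of that set. Now add $\nabla^\perp(r-|\cdot-x|)_+$ with $r$ small. The resulting field lies in $\mathcal A_p^\gamma$ and is arbitrarily close to $u$. It has an eddy in which it is not locally $H^1$, so it is not a limit of flows. □

## 7. Conclusions and Further Research

For smooth boundary data with through-flow, the only restrictions on the $L^2$-limits of Stokes flows are incompressibility, the normal trace and the fluid volume. An $L^2$-continuous objective therefore has an optimal design only if one of its minimizers under these restrictions happens to be a flow. In the plane, the exponent $2$ separates this flexibility from a regularizing effect that no design can suppress.

Our constructions use unbounded power, and they say nothing about problems in which the power is constrained or penalized. It would be useful to know the least power needed to track a given field to a given accuracy.

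We have not proved the planar closure theorem for the Navier–Stokes equations, nor treated general data $g\in H^{1/2}(\Gamma)$. The case $g\cdot n\equiv0$, which includes the driven cavity of [Ev, Example 7.1], also remains open.
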